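# Root-$N$ Estimation of Interaction-Order Variances in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance that a model places on interactions of order at most $k$ determines how well any order-$k$ surrogate can explain it. It also defines the model's effective dimension in the superposition sense. For a black-box function of $n$ independent features, existing estimators of this variance either have a cost that grows with $n$ or converge more slowly than ordinary Monte Carlo. We show that neither loss is necessary. For *estimation*, we construct an exactly unbiased estimator whose cost and variance do not depend on $n$. It needs only a fourth moment, allows noisy evaluations, and reaches error $\varepsilon$ with $2^{O(k)}/\varepsilon^2$ evaluations. For *optimality*, we prove that every adaptive algorithm needs $\Omega(2^k/\varepsilon^2)$ evaluations, so the dimension-free complexity is $2^{\Theta(k)}/\varepsilon^2$. Methods that use independent pairs of correlated inputs lose a factor of at least $\log^{4k}(1/\varepsilon)$. As an application, the cost of estimating the residual of the best linear datamodel falls from $O(\varepsilon^{-3})$ to the optimal $\Theta(\varepsilon^{-2})$ training runs.

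## 1 Introduction

Many explanations of a complex model are low-order surrogates. Linear datamodels assign one effect to each training point, additive models assign one curve to each feature, and richer surrogates add pairs or triples. Fitting a surrogate takes a number of evaluations that grows with the dimension, and one evaluation may be an entire training run. It is therefore useful to know beforehand how accurate the best surrogate of a given order could be.

The *functional ANOVA decomposition* answers this question in principle (Hoeffding, 1948; Sobol', 1993). It splits the variance into parts $W_1,W_2,\ldots$, one for each interaction order, and the best order-$k$ surrogate explains exactly $W_1+\dots+W_k$. The first order at which this sum reaches a prescribed share of the variance is the *superposition dimension* of Caflisch et al. (1997).

Measuring these quantities has proved difficult. Wang and Fang (2003) gave a general algorithm for the related truncation dimension, but treated the superposition dimension only for special classes. Liu and Owen (2006) and Hoyt and Owen (2021) estimate moments of the distribution of orders instead. Owen (2013a) gave unbiased estimators of $W_1$ and $W_2$ with a cost proportional to $n$ per replicate.

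Dimension-free methods extrapolate the noise stability of the function towards zero correlation. For first-order effects, Matulef et al. (2010) need $O(\varepsilon^{-4})$ evaluations and Saunshi et al. (2023) need $O(\varepsilon^{-3})$. Extrapolation of growing degree, as used in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), improves this to $\varepsilon^{-2}$ times a power of $\log(1/\varepsilon)$ for fixed $k$. To our knowledge, it has remained open whether the Monte Carlo rate is attainable at every order uniformly in the dimension, and how its cost depends on the order.

We answer both questions, up to the base of the exponential in $k$. Our contributions are:

1. **Estimating every order.** The *BLOC* (**BLO**ck **C**ontrast) estimator is unbiased for $W_k$ under every product distribution. It makes at most $4k+12$ nonadaptive evaluations in expectation and has variance $2^{O(k)}$.
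2. **Bounding the cost.** Every algorithm needs $\Omega(2^k/\varepsilon^2)$ evaluations, even for noiseless functions with values $\pm1$. Independent pairs cannot attain the Monte Carlo rate at any order.
3. **Separating testing from estimation.** Deciding from noisy evaluations whether interactions above order $k$ are absent or substantial takes $2^{\Theta(\sqrt k)}$ evaluations.

All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** The vector $X=(X_1,\ldots,X_n)$ has independent coordinates, whose distributions we can sample. We write $[n]=\{1,\ldots,n\}$, and $[\rho^j]P$ for the coefficient of $\rho^j$ in a power series $P$. The Chebyshev polynomial of degree $L$ is $T_L$. For a real polynomial $\delta$, we write $\delta=\delta^+-\delta^-$ by separating its positive and negative coefficients.

### 2.1 Interaction-order variances

A square-integrable function has an orthogonal decomposition $f=\sum_{S\subseteq[n]}f_S$. Here $f_S$ depends only on $X_S$ and integrates to zero in each of these coordinates. Set
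$$W_j=\sum_{|S|=j}\mathbb E f_S^2,\qquad V_k=\sum_{j=1}^kW_j,\qquad R_k=\sum_{j>k}W_j .$$
The variance of $f$ is $\sigma^2=V_k+R_k$. The residual $R_k$ is the least mean squared error of a sum of functions of at most $k$ features each.

A *pick-freeze pair* for $A\subseteq[n]$ consists of two copies of $X$ that share the coordinates in $A$ and are independent elsewhere. Sobol's identity states that $\mathbb E f(X)f(X')=\sum_{S\subseteq A}\mathbb E f_S^2$ for such a pair. When $A$ contains each coordinate independently with probability $\rho$, we speak of a *$\rho$-pair*. Its mean product is the noise stability
$$G(\rho)=\sum_{j\ge0}W_j\rho^j,\qquad 0\le\rho\le1. \tag{1}$$

### 2.2 Black-box estimation

An evaluation at $x$ returns a response $Y(x)$ with mean $f(x)$, using fresh randomness each time. We assume only the normalization
$$\mathbb E\,Y(X)^4\le1 .$$
This includes exact evaluations of any $f$ with $|f|\le1$. If $P_\rho$ is the product of the two responses on a $\rho$-pair, then $\mathbb EP_\rho=G(\rho)$ and $\mathbb EP_\rho^2\le1$.

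Let $Q(k,\varepsilon)$ be the least number of evaluations that suffices to estimate $V_k$ within $\varepsilon$ with probability $2/3$, for every $n$, every product distribution and every such oracle. Algorithms may be randomized and adaptive.

## 3 Estimating each order with block contrasts

**The obstacle.** By (1), $W_k$ is a derivative of $G$ at an endpoint of its observable range. A difference quotient at scale $\tau$ multiplies the noise in $P_\rho$ by about $\tau^{-k}$. We need an estimator of a high-order difference whose noise shrinks with the difference itself.

**Definition 1 (Block contrast).** Fix an integer $r\ge1$ and a scale $\tau\in(0,1]$.

- A *frame* $\omega$ consists of independent copies $X^+,X^-$ of $X$ and a random assignment of coordinates. Each coordinate independently joins each of $r$ disjoint blocks with probability $\tau/r$, and is free with probability $1-\tau$.
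- A *probe* draws a uniform $u\in\{\pm1\}^r$. It copies the coordinates of block $t$ from $X^{u_t}$, samples the free coordinates afresh, and evaluates the resulting point $x$. It returns $u_1\cdots u_r\,Y(x)$.
- The *block contrast* $Z_\tau$ is the product of the averages of two batches of $m=\lceil\tau^{-r/2}\rceil$ probes. All probes share one frame and are independent given that frame.

Let $a_j$ be the probability that a uniformly random map $[j]\to[r]$ is onto. By inclusion–exclusion,
$$a_j=\sum_{i=0}^r c_i\rho_i^{\,j},\qquad c_i=(-1)^{r-i}\binom ri,\qquad \rho_i=\frac ir .$$
In particular, $0\le a_j\le1$, and $a_j=0$ for $j<r$.

**Proposition 2.** *The block contrast satisfies*
$$\mathbb EZ_\tau=2^{-r}\sum_{j\ge r}a_jW_j\tau^j,\qquad \mathbb EZ_\tau^2\le4\tau^r .$$

Thus about $\tau^{-r/2}$ evaluations give variance $O(\tau^r)$, whereas averaging independent pairs would take about $\tau^{-r}$ evaluations.

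The mean of $Z_\tau$ involves only orders $r$ and above. The next identity uses it to cancel the entire bias of a fixed pick-freeze estimator.

**Lemma 3.** *Let $r>k\ge1$, and define*
$$w(\rho)=\rho^{-k-1}\sum_{1\le i\le r\rho}c_i\rho_i^k,\qquad \lambda=-\sum_{i=1}^rc_i\rho_i^k\ln\rho_i .$$
*Then $|w|\le r2^r$ on $(0,1]$, $|\lambda|\ge(4e)^{-r}$, and*
$$\lambda W_k=\int_0^1w(\rho)\bigl(G(\rho)-G(0)\bigr)\,d\rho+2^r\int_0^1\tau^{-k-1}\,\mathbb EZ_\tau\,d\tau. \tag{2}$$

Identity (2) is a finite-interval form of Marchaud's (1927) representation of derivatives by differences.

### 3.1 The BLOC algorithm

We sample both integrals in (2). Set $r=4k+4$ and $\gamma=2k+3$.

1. Draw $\rho$ uniformly from $(0,1]$, and compute $P_\rho$ and $P_0$.
2. Draw $\tau$ with density $\gamma\tau^{\gamma-1}$ on $(0,1]$, and compute $Z_\tau$.
3. Return
$$\widehat W_k=\frac1\lambda\Bigl(w(\rho)(P_\rho-P_0)+\frac{2^r}{\gamma}\,\tau^{-k-\gamma}Z_\tau\Bigr).$$

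**Theorem 4.** *For every $k\ge1$, every $n$ and every product distribution:*

1. *$\mathbb E\widehat W_k=W_k$.*
2. *BLOC is nonadaptive and makes at most $4k+12$ evaluations in expectation.*
3. *$(\mathbb E\widehat W_k^2)^{1/2}\le2(r+1)(8e)^r$.*

*Consequently, there is an absolute constant $C$ such that, for $0<\varepsilon\le1$, each of $W_k$, $V_k$ and $R_k$ can be estimated within $\varepsilon$ with probability $2/3$ from at most $C^k/\varepsilon^2$ evaluations.*

The expected cost is finite when $\gamma>r/2$, and the variance bound is finite when $\gamma<r-2k$. Taking more than $4k$ blocks makes these conditions compatible. Removing bias by sampling a scale follows the multilevel methods of Giles (2008), McLeish (2011) and Rhee and Glynn (2015).

## 4 Bounding the cost with additive Gaussian processes

Our hard functions come from Gaussian processes with one variance parameter for each order, in the style of Duvenaud et al. (2011). Two such processes can have very different parameters and almost identical covariances.

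Call a polynomial $K$ a *profile* if its coefficients are nonnegative, $K(0)=0$ and $K(1)\le1/2$. Give $[q]^n$ the uniform distribution, where $q=n^2$. Let $\operatorname{ag}(x,y)$ be the fraction of coordinates on which $x$ and $y$ agree. Using independent standard Gaussians $\xi$, define
$$h(x)=\sum_{j\ge1}\sqrt{\frac{[\rho^j]K}{n^j}}\sum_{i_1,\ldots,i_j\in[n]}\xi_{i_1,\ldots,i_j;\,x_{i_1},\ldots,x_{i_j}} .$$
This field has covariance $K(\operatorname{ag}(x,y))$ and has no interactions above order $\deg K$. Obtain $g$ from $h$ by adding an independent $N(0,1-K(1))$ variable at each point. Put $\Phi_K=\frac2\pi\arcsin K$.

Given profiles $K_0,K_1$ and $p\in[0,1]$, we also define a function with one extra feature $z\in[q]$. Draw independent types $b_z\sim\operatorname{Bernoulli}(p)$, and then independent fields $g_z$ with profiles $K_{b_z}$. Set
$$F_p(z,x)=\operatorname{sign}g_z(x).$$

**Lemma 5.** *For fixed profiles and each fixed $j\ge0$, the following limits hold in probability as $n\to\infty$:*
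$$W_j(h)\to[\rho^j]K,\qquad W_j(\operatorname{sign}g)\to[\rho^j]\Phi_K,$$
$$W_j(F_p)\to[\rho^j]\Bigl(\rho\bigl((1-p)\Phi_{K_0}+p\,\Phi_{K_1}\bigr)\Bigr).$$

**Lemma 6.** *Suppose two profiles satisfy $|K_1-K_0|\le\Delta$ on $[0,1]$. For points $x^1,\ldots,x^s$, let*
$$\Sigma_b=\bigl(K_b(\operatorname{ag}(x^i,x^j))\bigr)_{i,j}+(1-K_b(1))I .$$
*The log-likelihood ratio $\ell$ of $N(0,\Sigma_1)$ to $N(0,\Sigma_0)$ satisfies, for either $b$ and every $y\in\mathbb R^s$,*
$$|\ell(y)|\le s\Delta\bigl(s+y^\top\Sigma_b^{-1}y\bigr).$$

We will choose the profiles so that learning one type takes about $2^k$ evaluations, while estimating $V_k(F_p)$ requires learning $p$ within $O(\varepsilon)$. The two costs multiply.

**Theorem 7.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{c\,2^k}{\varepsilon^2}\le Q(k,\varepsilon)\le\frac{C^k}{\varepsilon^2}.$$
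*The same bounds hold for estimating $W_k$ or $R_k$. The lower bound already holds for exact evaluations of functions $[0,1]^n\to\{\pm1\}$ under the uniform distribution, with $n$ sufficiently large.*

A *pick-freeze algorithm* works in rounds. In each round it chooses a set $A$, possibly adaptively, and sees a fresh pick-freeze pair for $A$ together with both values. It may process these data in any way. This class contains the noise-stability estimators of Section 1.

**Theorem 8.** *Fix $k\ge1$. As $\varepsilon\to0$, a pick-freeze algorithm that estimates $W_k$, $V_k$ or $R_k$ within $\varepsilon$ with probability $2/3$ in every dimension needs*
$$\Omega_k\bigl(\varepsilon^{-2}\log^{4k}(1/\varepsilon)\bigr)$$
*rounds, even for exact evaluations of functions with values $\pm1$.*

## 5 Illustrations

### 5.1 Auditing a datamodel

Let $X_i$ indicate whether training example $i$ is included, independently across examples. Let $Y(x)$ be a bounded statistic of a model trained on the subset $x$. Then $R_1$ is the residual of the best linear datamodel for the expected statistic, which is the quantity studied by Saunshi et al. (2023).

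Theorem 4 estimates it from $O(\varepsilon^{-2})$ training runs, all of which can be launched in parallel. The case $k=1$ of Theorem 7 is proved with binary features, so this rate is optimal for black-box methods. The same upper rate holds for datamodels of any fixed order.

### 5.2 Finding the effective dimension

For $\sigma^2>0$, the superposition dimension at level $\alpha$ is $d_\alpha=\min\{k:V_k\ge\alpha\sigma^2\}$.

**Corollary 9.** *Suppose evaluations are exact and $\mathbb E(f-\mathbb Ef)^4\le\kappa\sigma^4$ for a known $\kappa$. Let $0<\alpha-\varepsilon<\alpha+\varepsilon\le1$. There is an algorithm that, with probability at least $2/3$, returns an integer in $[d_{\alpha-\varepsilon},d_{\alpha+\varepsilon}]$ after $\kappa\,2^{O(d_{\alpha+\varepsilon})}/\varepsilon^2$ evaluations.*

The algorithm needs no advance bound on the effective dimension.

### 5.3 Testing for the absence of interactions

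**Theorem 10.** *Fix $0<\varepsilon\le1/100$. In the noisy model of Section 2.2, the dimension-free complexity of distinguishing $R_k=0$ from $R_k\ge\varepsilon$ with probability $2/3$ is $2^{\Theta(\sqrt k)}$.*

A test may give arbitrarily large weights to the orders above $k$, whereas an estimator must weight them all equally. This freedom permits the Chebyshev speedup familiar from approximate inclusion–exclusion (Linial and Nisan, 1990).

## 6 Discussion

Every fixed interaction order can be measured without bias at the Monte Carlo rate, whatever the number of features. The price is exponential in the order, and adaptivity does not remove it. We have not determined the base of this exponential, and the constants in Theorem 4 are large. The product form $2^k/\varepsilon^2$ of the lower bound uses features with many values, and we leave open whether it persists for uniform binary features.

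## Appendix A. Proofs

### A.1 Proof of Proposition 2

Let $D(\omega)=\mathbb E[u_1\cdots u_r f(x)\mid\omega]$ be the conditional mean of a probe. The two batches are conditionally independent, so $\mathbb EZ_\tau=\mathbb ED^2$.

**Part 1: Mean.** Take two probes of the same frame. Their sign vectors agree in exactly $i$ positions with probability $2^{-r}\binom ri$, and the product of all their signs is then $(-1)^{r-i}$.

Condition on the two sign vectors. Each coordinate independently lies in an agreeing block with probability $\tau\rho_i$, in which case the two points share it. Otherwise its two values are independent. The points therefore form a $\tau\rho_i$-pair, and
$$\mathbb ED^2=2^{-r}\sum_{i=0}^rc_iG(\tau\rho_i)=2^{-r}\sum_{j\ge r}a_jW_j\tau^j\le\tau^r\,\mathbb Ef^2. \tag{3}$$

**Part 2: Second moment.** By (3), the linear map $f\mapsto D$ has norm at most $\tau^{r/2}$ from $L^2$ to $L^2$. It has norm at most $1$ from $L^\infty$ to $L^\infty$, since a probed point has the law of $X$. Both bounds also hold for complex functions. By the Riesz–Thorin theorem, its $L^4\to L^4$ norm is at most their geometric mean. Hence
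$$\mathbb ED^4\le\tau^r\,\mathbb Ef^4\le\tau^r .$$

Let $v(\omega)=\mathbb E[Y(x)^2\mid\omega]$. Jensen's inequality gives $\mathbb Ev^2\le1$. Given $\omega$, each batch average has second moment at most $D^2+v/m$. Therefore
$$\mathbb EZ_\tau^2\le\mathbb E(D^2+v/m)^2\le2\tau^r+2m^{-2}\le4\tau^r.\qquad\square$$

### A.2 Proof of Lemma 3

We compare the coefficients of each $W_j$ in (2). Neither integral involves $W_0$. For $j\ge1$, the first integral contributes
$$\sum_{i=1}^rc_i\rho_i^k\int_{\rho_i}^1\rho^{j-k-1}\,d\rho=
\begin{cases}\dfrac{a_k-a_j}{j-k}=-\dfrac{a_j}{j-k},&j\ne k,\\[2mm] \lambda,&j=k.\end{cases}$$
By Proposition 2, the second term contributes $a_j/(j-k)$ for $j\ge r$ and zero otherwise. Since $a_j=0$ for $j<r$, everything cancels except $\lambda W_k$.

The function $w$ vanishes below $1/r$. Elsewhere $\rho_i^k\rho^{-k-1}\le r$ in every summand, so $|w|\le r2^r$.

Finally, $-\lambda$ is the $r$th forward difference at zero, with step $1/r$, of $\varphi(x)=x^k\ln x$, where $\varphi(0)=0$. This function is continuous on $[0,1]$ and smooth inside. The mean value theorem for differences gives $\xi\in(0,1)$ with
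$$|\lambda|=r^{-r}|\varphi^{(r)}(\xi)|=r^{-r}\,k!\,(r-k-1)!\,\xi^{k-r}\ge\frac{r!}{r^r}\cdot\frac1{r\binom{r-1}k}\ge(4e)^{-r}.\qquad\square$$

### A.3 Proof of Theorem 4

The variable $w(\rho)(P_\rho-P_0)$ has $L^2$ norm at most $2r2^r$. Since $r-2k-\gamma-1=0$, Proposition 2 gives
$$\mathbb E\Bigl(\frac{2^r}\gamma\tau^{-k-\gamma}Z_\tau\Bigr)^2\le\frac{4^{r+1}}\gamma\int_0^1\tau^{r-2k-\gamma-1}\,d\tau=\frac{4^{r+1}}\gamma .$$
Together with the bound on $\lambda$, these prove part 3. Both terms are integrable, so Fubini's theorem and (2) prove part 1.

No query depends on a response. Since $\gamma-1-r/2=0$, the expected number of evaluations is at most
$$4+2\Bigl(1+\gamma\int_0^1\tau^{\gamma-1-r/2}\,d\tau\Bigr)=4k+12 .$$

For $V_k$, sum the estimators of orders $1,\ldots,k$. For $R_k$, subtract this sum from $P_1-P_0$. Each resulting estimator is unbiased, with variance $2^{O(k)}$ and expected cost $O(k^2)$. By Chebyshev's inequality, an average of $2^{O(k)}/\varepsilon^2$ copies is accurate with probability $0.9$. Stopping when the cost would exceed ten times its expectation adds failure probability at most $0.1$. $\square$

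### A.4 Proof of Lemma 5

Fix $\rho\in[0,1)$, and draw independent $\rho$-pairs $(x,x')$ and $(y,y')$. The agreement within each pair tends to $\rho$ in probability, and the agreements across pairs tend to zero. The four points are distinct with probability tending to one. Hence the covariance matrix of $g$ at these points tends to the nonsingular block-diagonal matrix with two blocks
$$\begin{pmatrix}1&K(\rho)\\K(\rho)&1\end{pmatrix}.$$

Standard Gaussians with correlation $t$ have mean sign product $\frac2\pi\arcsin t$. Expectations of products of signs are continuous at nonsingular covariance matrices. Thus the noise stability $G(\rho)$ of $\operatorname{sign}g$ has mean tending to $\Phi_K(\rho)$ and second moment tending to $\Phi_K(\rho)^2$. It therefore converges to $\Phi_K(\rho)$ in probability. For $h$, the same argument with the Gaussian fourth-moment formula gives the limit $K(\rho)$.

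For $F_p$, a pair shares its value of $z$ with probability tending to $\rho$. Otherwise its mean product is zero. Two independent pairs use disjoint values of $z$ with probability tending to one. The same two-moment argument gives the limit $\rho\bigl((1-p)\Phi_{K_0}(\rho)+p\,\Phi_{K_1}(\rho)\bigr)$.

In all three cases $G(1)$ is bounded in probability, and
$$0\le G(\rho)-\sum_{i\le j}W_i\rho^i\le\rho^{j+1}G(1).$$
Convergence of $W_j$ follows by induction on $j$: divide by $\rho^j$, let $n\to\infty$, and then let $\rho\to0$. $\square$

### A.5 Proof of Lemma 6

Both matrices have unit diagonal and dominate $I/2$. Their entries differ by at most $\Delta$, so $\|\Sigma_1-\Sigma_0\|\le s\Delta$. Thus $\Sigma_b\preceq(1+2s\Delta)\Sigma_{1-b}$ for both values of $b$. It follows that
$$|\ln\det\Sigma_1-\ln\det\Sigma_0|\le2s^2\Delta,\qquad |y^\top(\Sigma_1^{-1}-\Sigma_0^{-1})y|\le2s\Delta\,y^\top\Sigma_b^{-1}y .$$
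Half the sum of these bounds controls $|\ell(y)|$. $\square$

**Adaptive queries.** Suppose a deterministic algorithm makes $N$ adaptive queries to independent Gaussian fields. Each query is a function of earlier responses, so the next response has the usual Gaussian conditional law. We use two consequences.

- The density of the responses is the product, over fields, of the Gaussian densities for the points actually queried.
- The sum over fields of $y^\top\Sigma^{-1}y$, computed with the true covariances, is the sum of $N$ squared standardized prediction errors. Its expectation is $N$.

### A.6 Proof of Theorem 7

The upper bound is Theorem 4. For the lower bound it suffices to use finite uniform alphabets, because dividing $[0,1]$ into equal intervals preserves every $W_j$. Our functions have values $\pm1$ and satisfy $W_0\to0$. Since $R_k=1-W_0-V_k$, it is enough to treat $W_k$ and $V_k$.

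**Part 1: The case $k=1$.** On $\{\pm1\}^n$, let $f(x)=x_1B(x)$, where the $B(x)$ are independent signs with mean $\beta\in\{\frac12,\frac12+3\varepsilon\}$. Every Fourier coefficient of $f-\beta x_1$ has second moment at most $2^{-n}$. Hence $W_0\to0$ and $W_1\to\beta^2$ in probability.

The two limits of $W_1$ differ by at least $3\varepsilon$, so an estimator distinguishes the two values of $\beta$. Each new query reveals one coin toss, with Kullback–Leibler divergence $O(\varepsilon^2)$. Pinsker's inequality gives the bound $\Omega(\varepsilon^{-2})$.

**Part 2: Two profiles.** Let $k\ge2$ and $d=k-2$. Put $\theta=\pi+U+U'$, where $U$ and $U'$ are independent and uniform on $[-\pi/8,\pi/8]$. Then
$$\phi_j:=\mathbb Ee^{\mathrm ij\theta}=(-1)^j\Bigl(\frac{\sin(j\pi/8)}{j\pi/8}\Bigr)^2,\qquad \phi_0=1 .$$
Parseval's identity for the density of $U$ gives $\sum_{j\in\mathbb Z}|\phi_j|=8$. Define
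$$\delta(\rho)=\frac{\rho\;\mathbb E\bigl[e^{-\mathrm id\theta}(1+\rho e^{\mathrm i\theta})^{2d}\bigr]}{\binom{2d}d}
=\sum_{j=-d}^d\phi_j\frac{\binom{2d}{d+j}}{\binom{2d}d}\,\rho^{d+1+j}.$$

The absolute values of its coefficients sum to at most $8$. The coefficients are symmetric about degree $d+1$, where the coefficient is $1$. Moreover,
$$\delta(1)=\binom{2d}d^{-1}\mathbb E(2+2\cos\theta)^d\ge0 .$$
Hence the coefficients through degree $d+1$ sum to $(1+\delta(1))/2\ge1/2$.

For $\rho\in[0,1]$, we have $|1+\rho e^{\mathrm i\theta}|^2\le1-\sqrt2\rho+\rho^2\le1-0.4\rho$. If $d\ge1$, then $\rho(1-0.4\rho)^d\le1/d$ and $\binom{2d}d\ge4^d/(2d)$. Thus $|\delta|\le2\cdot4^{-d}$ on $[0,1]$. This also holds for $d=0$.

Take $K_1=\delta^+/64$ and $K_0=\delta^-/64$. These are profiles with $K_b(1)\le1/8$, and $|K_1-K_0|\le\Delta:=4^{-d}$ on $[0,1]$. The series $\arcsin K_b-K_b$ has nonnegative coefficients whose sum is at most $\arcsin\frac18-\frac18\le\frac1{512}$. Consequently, in $\Phi_{K_1}-\Phi_{K_0}$, both the coefficient of degree $k-1$ and the sum of the coefficients through that degree are at least
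$$\frac2\pi\Bigl(\frac1{128}-\frac1{512}\Bigr)>\frac1{300}.$$

Let $\beta=900\varepsilon$, and choose $\varepsilon_0$ so that $\beta\le1/4$. By Lemma 5, the limits of $W_k$ under $F_{1/2}$ and $F_{1/2+\beta}$ differ by at least $3\varepsilon$. So do the limits of $V_k$.

**Part 3: Information per evaluation.** Consider an algorithm with $N$ queries, which we may assume are distinct. Give it the values $g_z(x)$ instead of their signs. Let $\mathsf P$ and $\mathsf P'$ be the laws of its transcript, including its internal randomness, for $p=1/2$ and $p=1/2+\beta$. The calculation below holds for each value of that randomness.

Let $s_z$ be the number of queries to field $z$, and let $\ell_z$ be the log-likelihood ratio of the two types for its responses. Put $\mu_z=\tanh(\ell_z/2)$. Averaging the product density from Section A.5 over the independent types gives
$$\frac{d\mathsf P'}{d\mathsf P}=\prod_z(1+2\beta\mu_z).$$
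Under $\mathsf P$, the variable $\mu_z$ is the posterior mean of $2b_z-1$, so $\mathbb E\mu_z=0$. Since $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$,
$$\mathrm{KL}(\mathsf P\|\mathsf P')\le4\beta^2\sum_z\mathbb E\mu_z^2 .$$

Let $\chi_z$ be the quadratic form $y^\top\Sigma_{b_z}^{-1}y$ for field $z$. Lemma 6 gives
$$\mu_z^2\le\min(1,\ell_z^2)\le|\ell_z|^{1/2}\le\sqrt\Delta\,(s_z+\chi_z).$$
We have $\sum_zs_z=N$ and $\mathbb E\sum_z\chi_z=N$. Therefore
$$\mathrm{KL}(\mathsf P\|\mathsf P')\le8\beta^2N\,2^{-(k-2)}.$$

By Part 2, a successful estimator forces the total variation distance to be at least $1/3-o(1)$. For large $n$, Pinsker's inequality makes the divergence at least $1/5$. Hence $N\ge2^{k-2}/(40\beta^2)$. $\square$

### A.7 Proof of Theorem 8

Let $L=\lfloor\frac14\ln(1/\varepsilon)\rfloor$ and $\eta=C_k\varepsilon L^{-2k}$, where $C_k$ is a sufficiently large constant. Put
$$\delta(\rho)=\eta\bigl(T_L(1-2\rho)-1\bigr)=\eta\sum_{j=1}^L(-4)^j\frac L{L+j}\binom{L+j}{2j}\rho^j .$$
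Then $|\delta|\le2\eta$ on $[0,1]$. For fixed $j\ge1$, its $j$th coefficient has magnitude $\Theta_j(\eta L^{2j})$. The absolute values of all its coefficients sum to at most $\eta T_L(3)\le\eta6^L=o(1)$. Thus $K_1=\delta^+$ and $K_0=\delta^-$ are profiles for small $\varepsilon$.

We can write
$$\Phi_{K_1}-\Phi_{K_0}=\frac2\pi\,\delta H,\qquad H=\int_0^1\bigl(1-((1-t)K_0+tK_1)^2\bigr)^{-1/2}dt .$$
The series $H$ has nonnegative coefficients, with $H(0)=1$ and $H(1)\le2$. Hence both the $k$th coefficient of $\delta H$ and the sum of its coefficients through degree $k$ equal $[\rho^k]\delta+O_k(\eta L^{2k-2})$. By Lemma 5 and the choice of $C_k$, the limits of $W_k$, $V_k$ and $R_k$ for $\operatorname{sign}g$ differ by at least $3\varepsilon$ between the two profiles.

Now consider $N$ rounds, and let $n\to\infty$. Drawing the fresh symbols in each coordinate without replacement changes the experiment with probability $O(N^2n/q)=o(1)$. After this change, points from different rounds have agreement zero, so their Gaussian values are independent.

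A round with $A=[n]$ reveals only a uniform sign. Any other round reveals a uniform sign and, independently, a sign product with mean $\Phi_{K_b}(|A|/n)$. The two possible means lie in $[0,1/3]$ and differ by at most $2\eta$. Bounding Kullback–Leibler divergence by chi-squared divergence, each round contributes at most $5\eta^2$. The chain rule and Pinsker's inequality give $N=\Omega(\eta^{-2})$. $\square$

### A.8 Proof of Corollary 9

Subtract from $f$ its value at one random point. This preserves $\sigma^2$ and every $W_j$ with $j\ge1$. The new fourth moment has expectation at most $16\kappa\sigma^4$, so it is at most $160\kappa\sigma^4$ with probability $0.9$. Condition on this event.

Our estimators are quadratic forms in the responses, so their guarantees rescale without knowledge of $\sigma$. Estimate $\sigma^2$ by averaging copies of $P_1-P_0$, to root mean squared error $\varepsilon\sigma^2/20$. Estimate $W_1,W_2,\ldots$ in turn, with error $2^{-j}\varepsilon\sigma^2/20$ at order $j$. By Theorem 4, order $j$ has expected cost $\kappa2^{O(j)}/\varepsilon^2$. Stop at the first $k$ with $\sum_{j\le k}\widehat W_j\ge\alpha\widehat\sigma^2$.

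By Markov's inequality, the absolute errors of all these estimates sum to at most $\varepsilon\sigma^2$ with probability $0.9$. On that event $d_{\alpha-\varepsilon}\le k\le d_{\alpha+\varepsilon}$. With probability $0.9$, the cost through order $d_{\alpha+\varepsilon}$ is at most ten times its expectation. A union bound completes the proof. $\square$

### A.9 Proof of Theorem 10

**Part 1: Upper bound.** Put $\rho_*=2^{-1/k}$. The number $3-4\rho_*^j$ lies in $[-1,1]$ for $0\le j\le k$, and is at least $1+1/k$ for $j>k$. Since $T_L(1+1/k)\ge\frac12(1+\sqrt{2/k})^L$, some $L=O(\sqrt k\log(1/\varepsilon))$ gives $T_L(1+1/k)\ge3/\varepsilon$.

Write $T_L(3-4y)=\sum_it_iy^i$. The Chebyshev recurrence gives $\sum_i|t_i|\le15^L$. Since $\sum_jW_j\le1$, the quantity
$$\sum_it_iG(\rho_*^i)=\sum_jW_j\,T_L(3-4\rho_*^j)$$
is at most $1$ when $R_k=0$, and at least $2$ when $R_k\ge\varepsilon$. Averaging pair products estimates it within $1/3$ from $2^{O(L)}$ evaluations.

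**Part 2: Lower bound.** Let $k\ge4$ and $M=\lfloor k/4\rfloor$. We use the following bound of Nisan and Szegedy (1994): a real polynomial $P$ with $|P(0)-1|\le1/3$ and $|P(i)|\le1/3$ for $i=1,\ldots,M$ has degree $\Omega(\sqrt M)$.

By linear programming duality, there are an integer $L=\Omega(\sqrt M)$ and a function $\psi$ on $\{0,\ldots,M\}$ such that $\sum_i|\psi(i)|=1$, $\psi(0)>1/3$, and $\psi$ is orthogonal to all polynomials of degree below $L$. Set
$$\delta(\rho)=\sum_{i=0}^M\psi(i)\rho^{k+1-i}.$$

Expand $\rho^{M-i}$ about $\rho=1$. The terms of order below $L$ are polynomials in $i$ of degree below $L$, so they cancel against $\psi$. The remainder has magnitude at most $t^L/L!$, where $t=M(1-\rho)$. Therefore
$$|\delta(\rho)|\le\rho^{3M}\frac{t^L}{L!}\le e^{-3t}\frac{t^L}{L!}\le3^{-L}\qquad(0\le\rho\le1).$$

Take $K_1=\delta^+/2$ and $K_0=\delta^-/2$. For profile $K_b$, answer a query by $(h(x)+\zeta)/4$, with fresh noise $\zeta\sim N(0,1-K_b(1))$. Averaged over $h$, the response has fourth moment $3/256$. The oracle thus meets our normalization with probability above $0.98$.

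Since $\deg K_0\le k$, type $0$ always has $R_k=0$. For type $1$, Lemma 5 gives $W_{k+1}(h/4)\to\psi(0)/32>1/96$. A successful test therefore separates the two transcript laws by a constant in total variation. By Lemma 6 and Section A.5, their divergence after $N$ queries is at most $2N^23^{-L}$. Hence $N=2^{\Omega(\sqrt k)}$. $\square$

## Frequently Asked Questions

**Q1: BLOC is a sum of products of two responses. Why does Theorem 8 not apply to it?** Its products do not come from independent pairs. One frame yields $m^2$ products from $2m$ evaluations, and this reuse is what removes the logarithms.

**Q2: Which ingredients have appeared before?** Squared alternating sums for interaction indices appear in Liu and Owen (2006). Owen (2013b) used products of differences to estimate small Sobol' indices accurately. Lower bounds from polynomials that are small on an interval are standard in population recovery, and Aaronson and Ambainis (2015) used nearby Gaussian covariances against adaptive queries. The new steps are the variance bound for random block contrasts, its use to cancel the extrapolation bias at finite cost, and the information bound that makes the factors $2^k$ and $\varepsilon^{-2}$ multiply.
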